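# p-Voltages Without Resistance Estimates: A Short Proof of the Non-Flatness Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Bridle and Zhu that every substantial region of a geometric graph carries a constant share of the total $p$-voltage drop. The proof copies the solution twice into a ball around one labeled point and uses the difference of the copies as a test function. It needs no flows, resistance estimates or Sobolev inequality. It also gives more: the bound holds for every $p>1$, however few slices the region contains. The inequality as originally printed omits a constant factor, and we show that it is false without one.

## 1. INTRODUCTION

Laplacian Regularization [2] labels the vertices of a graph by their voltages in an electric network. On large high-dimensional samples, these voltages are nearly constant apart from spikes at the labeled points [3]. The $p$-electric networks of Herbster and Lever [4] and Alamgir and von Luxburg [5] change the exponent in the energy. Bridle and Zhu [1] studied the resulting $p$-voltages in $\mathbb R^d$ for $p<d/(d-1)$. Their main result, Theorem 3.6 of [1], bounds from below the share of the voltage drop that occurs in a "substantial region".

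Their proof compares two resistances. A summation identity for the optimal flow and a maximum principle relate the drop across the region to its resistance. That resistance is bounded below by shorting rings and slices of the graph. The resistance of the whole graph is bounded above by a theorem imported from [5], which rests on the construction of a flow.

Later work treats non-degeneracy through Sobolev embedding. El Alaoui et al. [6] analyze the continuum problem. Slepčev and Thorpe [7] prove that the discrete solutions converge to the continuum solution, using optimal transport and $\Gamma$-convergence. Mercer and van Gennip [8] prove uniform Sobolev inequalities on geometric graphs. These results give finer information, with heavier tools.

Our observation is that neither resistance has to be estimated, because the solution can be compared with a copy of itself. We first correct the constant in the statement (Section 3.1) and reprove the companion theorem on spikes (Section 3.2.1). We then prove the main theorem (Section 3.2.2). That proof uses neither of the two preceding results, nor any cited result.

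Its ingredients are classical. Truncating a minimizer is standard in nonlinear potential theory [9]. Grids of cells are used to build flows on geometric graphs in [10]. Our energy bound for a copied function is an easy case of the rough-isometry arguments of Kanai [11] and Soardi [12]. Moving one point by a map that changes nothing outside a ball is the device behind the homogeneity lemma [13]. We have not seen the difference of two such copies used to replace the resistance estimates.

## 2. BACKGROUND

Let $G$ be a finite connected unweighted graph with source $s$ and sink $t$. Fix $p>1$ and put $q=p/(p-1)$, so that $p<d/(d-1)$ means $q>d$. The energy of a function on the vertices is

$$\mathcal E(f)=\sum_{\text{edges } ab}|f(a)-f(b)|^q .$$

The $p$-voltage $v$ minimizes $\mathcal E$ subject to $v(s)=1$ and $v(t)=0$. Connectedness gives $\mathcal E(v)>0$. By shifting and rescaling, every function $f$ satisfies

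$$\mathcal E(f)\ \ge\ |f(s)-f(t)|^q\,\mathcal E(v). \tag{1}$$

The share of the total drop $V$ that occurs in a set $M$ of vertices is

$$\frac{V_M}{V}=\max_{a,b\in M}|v(a)-v(b)| .$$

In [1] this ratio is written with voltages derived from the optimal unit flow. Conservation of that flow says that the partial derivatives of the convex function $\mathcal E$ vanish at unlabeled vertices. Those voltages are therefore a multiple of $v$, and the ratio is the same.

**Geometric graphs.** We consider graphs on $n\to\infty$ points in a fixed bounded subset of $\mathbb R^d$. The terminals $s,t$ are fixed points of a connected open set $\Omega$, with $\|s-t\|\ge1$. Radii $0<r\le R\to0$ and an integer $\tau\ge1$ depend on $n$, while an integer $D\ge 1$ does not. Tile $\mathbb R^d$ by a grid of half-open cubes of diameter $r/3$, called *cells*. We assume:

- **(A1)** Vertices at distance at most $r$ are adjacent, vertices at distance more than $R$ are not, and $R\le Dr$.
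- **(A2)** Every cell contains at most $D\tau$ vertices, and every cell inside $\Omega$ contains at least $\tau$.

This is the setting of [1], with (A2) as our explicit form of the even spread of points that [1] uses to count vertices by volume. By the Chernoff and union bounds, (A2) holds with probability tending to one for samples from a bounded density that is bounded away from zero on $\Omega$, provided $nr^d/\log n\to\infty$.

**Substantial regions.** Bridle and Zhu divide the ball of radius about $1/2$ around each terminal into $1/r$ rings of width $r/2$. They cut the space between the two balls into $K$ slices of width $3R$, perpendicular to the segment $st$. A set $M$ is a *substantial region* with parameter $c\in(0,1]$ if:

- it is an initial or final segment of the vertices sorted by voltage, and contains exactly one terminal;
- it contains the rings around that terminal and $cK$ of the slices.

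In particular, for large $n$, such a region contains every vertex within distance $1/4$ of its terminal.

## 3. THEORETICAL RESULTS

### 3.1 Correcting the constant

Theorem 3.6 of [1] is printed as $V_M/V\ge c$ for $p<d/(d-1)$, and its proof lets $n\to\infty$. The last step cancels a quantity $T_1$ between an upper and a lower bound, although $T_1$ is specified only up to constant factors. With those factors restored, the theorem reads

$$\frac{V_M}{V}\ \ge\ \kappa c\qquad\text{for all large } n, \tag{2}$$

where $\kappa>0$ is independent of $n$, $M$ and $c$. The next example shows that $\kappa$ must be allowed to depend on the geometry.

**PROPOSITION 3.1.** *Let $d>2$, $1<p<d/(d-1)$ and $0<\varepsilon<1$. There is a family satisfying (A1) and (A2) in which every sufficiently large graph has a substantial region with $c\ge1/5$ and $V_M/V<\varepsilon$.*

PROOF. Put $t=0$, $s=(3,0,\dots,0)$ and $Q=[-1,1]^d$. Join the cubes $Q$ and $s+Q$ by the corridor $[1,2]\times[-w,w]^{d-1}$, where $0<w<1$. Let $\Omega$ be the interior of the union. For $h=1/k\le w$ with $k$ an integer, take the points of $h\mathbb Z^d$ in the union, and connect those within distance $r=R=3\sqrt d\,h$. The assumptions hold with $\tau=D=1$. Implied constants below depend only on $d$ and $q$.

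Let $f(x)$ be $x_1-1$ clipped to $[0,1]$. Once $r<1$, this function changes only along the $O(w^{d-1}h^{-d})$ edges with an end in the corridor, and by $O(h)$ along each. Hence

$$\mathcal E(v)\le\mathcal E(f)=O(w^{d-1}h^{q-d}).$$

Let $u$ be the piecewise multilinear interpolation of $v$ on $Q$. In each lattice cube, each partial derivative of $u$ is a convex combination of difference quotients of $v$ along edges of that cube. Thus

$$\int_Q\|\nabla u\|^q=O\big(h^{d-q}\mathcal E(v)\big)=O(w^{d-1}).$$

Morrey's inequality states that for $q>d$, a Lipschitz function $u$ on $Q$ has oscillation $O(\|\nabla u\|_{L^q(Q)})$ [14, proof of Theorem 9.12]. So $m:=\max_Q v=O(w^{(d-1)/q})$, and we may fix $w$ so that $m<\varepsilon$ for all small $h$.

The final segment $M=\{v\le m\}$ omits $s$ and contains all vertices of $Q$. It therefore contains the rings around $t$ and at least $(1/4-o(1))K$ slices. Finally, $v\ge0$, since otherwise its positive part would have smaller energy. Hence $V_M/V=m<\varepsilon$. $\square$

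Taking $w=h$ gives graphs with (A1), degrees of constant order and $V_M/V\to0$. Some condition like (A2) is therefore needed even for (2).

### 3.2 Proving that p-voltages are well-formed

#### 3.2.1 The Solutions Have No Spikes

For completeness we recover Theorem 3.1 of [1] by bounding local differences by the energy. Lemma 4.1 of [7] is a sharper bound of this kind.

**THEOREM 3.2.** *Assume (A1), (A2), $p<d/(d-1)$ and $\tau=n^{o(1)}$, and fix $C>0$. The largest voltage difference between a terminal and a vertex within distance $Cr$ of it tends to $0$.*

PROOF. The assumptions give degrees $O(\tau)$ and $n=O(\tau R^{-d})$. Comparing $v$ with $f(a)=\min(1,\|a-t\|)$ yields

$$\mathcal E(v)=O(n\tau R^q)=O\big(n^{1-q/d}\tau^{1+q/d}\big)\to0 .$$

Cut the segment from the terminal to the vertex into $\lceil3C\rceil$ equal pieces. For large $n$ each division point lies in a cell inside $\Omega$, and we replace it by a vertex of that cell. Consecutive vertices are within distance $r$, so they are equal or adjacent. The voltage difference is thus at most $\lceil3C\rceil\,\mathcal E(v)^{1/q}$. $\square$

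#### 3.2.2 The Solutions Have No Flat Substantial Regions

If $v$ were nearly constant around $t$, we could improve it by subtracting a small bump there. The first lemma makes this precise in any connected graph.

**LEMMA 3.3.** *Let $U$ be a set of vertices containing $t$. Suppose that a function $g$ changes only along edges with both ends in $U$, and that*

$$g(t)-g(s)\ge1,\qquad \mathcal E(g)\le A\,\mathcal E(v).$$

*Then $\max_U v\ge(2^qA)^{1-p}$.*

PROOF. Otherwise choose $m$ with $\max_U v<m<(2^qA)^{1-p}$. Then $m>0$ because $t\in U$, and $m<1$ because (1) gives $A\ge1$. Put

$$f=\max(v,m)-2mg,$$

so that $f(s)-f(t)\ge1+m$. The term $\max(v,m)$ is constant on $U$, so along any edge at most one of the two terms changes. Truncation does not increase energy. With (1), this gives

$$(1+m)\,\mathcal E(v)\ \le\ \mathcal E(f)\ \le\ \mathcal E(v)+(2m)^qA\,\mathcal E(v).$$

Hence $m^{q-1}\ge(2^qA)^{-1}$. Since $1/(q-1)=p-1$, this contradicts the choice of $m$. $\square$

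We now build the bump out of $v$ itself, which is why we never need to know the size of $\mathcal E(v)$.

**LEMMA 3.4.** *Assume (A1) and (A2). Fix $0<\rho<1$, and let $U$ be the set of vertices within distance $\rho$ of $t$. For all large $n$ there is a function $g$ as in Lemma 3.3, with $A$ independent of $n$.*

PROOF. Fix a path from $t$ to $s$ in $\Omega$. Choose $0<\eta\le\rho/(15D)$ so that all points within $5\eta$ of the path lie in $\Omega$. Choose points $t=y_0,\dots,y_L=s$ on the path with consecutive distances at most $\eta$. None of this depends on $n$. Let $n$ be so large that $R\le\eta$.

*Rounding points to vertices.* Number the vertices in each cell $0,1,2,\dots$, giving both $s$ and $t$ the number $0$. Write $j(a)$ for the number of $a$. For a point $x$ within $4\eta$ of the path, let $[x,j]$ be the vertex numbered $j\bmod\tau$ in the cell of $x$. It exists by (A2). Since $[t,0]=t$ and $[s,0]=s$, some consecutive pair $y,y'$ among the $y_i$ satisfies

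$$v([y',0])-v([y,0])\ge1/L. \tag{3}$$

*Two copies.* For $a\in U$ and $k=0,1$, write $z=(a-t)/\rho$ and define

$$\Phi_k(a)=y+3\eta z+k\max(0,1-2\|z\|)\,(y'-y),\qquad F_k(a)=[\Phi_k(a),j(a)].$$

Both $\Phi_0$ and $\Phi_1$ send $U$ to within $4\eta$ of $y$. They agree where $\|a-t\|\ge\rho/2$, but they send $t$ to $y$ and $y'$ respectively. Put

$$g=L\,(v\circ F_1-v\circ F_0)\ \text{ on } U,\qquad g=0\ \text{ elsewhere}.$$

Then $g(s)=0$, and $g(t)\ge1$ by (3). Also $g$ vanishes at distance $\rho/2$ or more from $t$. As $R<\rho/2$, it changes only along edges inside $U$.

*Energy.* The last term of $\Phi_k$ is $2\eta$-Lipschitz in $z$, so

$$\frac{\eta}{\rho}\|a-b\|\ \le\ \|\Phi_k(a)-\Phi_k(b)\|\ \le\ \frac{5\eta}{\rho}\|a-b\|. \tag{4}$$

If $ab$ is an edge inside $U$, the right side is at most $5\eta Dr/\rho\le r/3$. Rounding moves each point by at most $r/3$, so $\|F_k(a)-F_k(b)\|\le r$. Thus $F_k$ sends adjacent vertices to equal or adjacent vertices.

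If $F_k(a)=F_k(b)$, then $j(a)\equiv j(b)\pmod\tau$, and the left side of (4) gives $\|a-b\|\le(\rho/\eta)(r/3)$. A fiber of $F_k$ therefore meets at most $(\sqrt d\,\rho/\eta+2)^d$ cells, and by (A2) it has at most $D$ vertices in each. So $F_k$ is at most $N$-to-one, where

$$N=D(\sqrt d\,\rho/\eta+2)^d.$$

Each edge of $G$ is consequently the image of at most $N^2$ edges, and

$$\sum_{\text{edges } ab\text{ inside }U}|v(F_k(a))-v(F_k(b))|^q\ \le\ N^2\,\mathcal E(v).$$

The triangle inequality in $\ell^q$ now gives $\mathcal E(g)\le(2L)^qN^2\,\mathcal E(v)$. $\square$

The main theorem follows at once.

**THEOREM 3.5.** *Assume (A1) and (A2), and let $p>1$. There is a constant $\kappa>0$, depending only on $p,d,D,\Omega,s,t$, such that for all large $n$, every substantial region $M$ with any parameter $c\in(0,1]$ satisfies*

$$\frac{V_M}{V}\ \ge\ \kappa\ \ge\ \kappa c .$$

PROOF. Exchanging the terminals and replacing $v$ by $1-v$ if necessary, assume $t\in M$. Then $M$ contains the set $U$ of Lemma 3.4 with $\rho=1/4$. Since $v(t)=0$, the two lemmas give

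$$\frac{V_M}{V}\ \ge\ \max_U v\ \ge\ (4L)^{-p}N^{-2(p-1)}=:\kappa. \qquad\square$$

This proves (2), and it gives the printed bound $V_M/V\ge c$ whenever $c\le\kappa$. The proof does not use the slices, the sorting of the vertices or any growth condition on $\tau$. It applies to any set containing a ball of fixed radius around a terminal.

The theorem covers even $p=2$. This is consistent with [3], because a substantial region contains a terminal and a spike there counts toward its drop. The condition $p<d/(d-1)$ enters through Theorem 3.2, which shows that the guaranteed drop does not occur in the terminal's local neighborhood.

## 4. CONCLUSION

The non-flatness theorem of Bridle and Zhu follows from the minimality of the $p$-voltage, tested against one function made from two copies of the voltage itself. This replaces both resistance estimates in the original proof, removes the restriction on $p$, and gives a bound independent of $c$. We have not tried to optimize $\kappa$, and Proposition 3.1 shows that no value works for all domains.
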